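# Kernels for which No Data-Driven Window Matches the Best Non-Random Window to Second Order

Claude

*Autonomous unpublished manuscript*

**Summary.** For smooth kernels, Hall and Marron showed that the cross-validatory window, and the window $h_0$ which minimises mean integrated square error, both miss the minimum of integrated square error by order $n^{-1}$. Their limit laws involve variance constants $\sigma_c^2$ and $\sigma_0^2$, respectively. We consider even, compactly supported, square integrable kernels of second order for which $\sigma_0$ is finite. For these kernels $h_0$ keeps the order $n^{-1}$. We prove that some data-driven window achieves this order at every density in Hall and Marron's twice differentiable class if and only if $\sigma_c$ is finite. When $\sigma_c$ is infinite we find the best achievable order, for every such kernel and in every dimension. It is $n^{-44/45}$ for the rectangular kernel. For uniform kernels in the plane it depends on the shape of the support, being $n^{-29/30}$ for a disc and $n^{-26/27}$ for a square.

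## 1. Introduction

Suppose $X_1,\dots,X_n$ are independent with density $f$ on $\mathbb R^p$. Given a kernel $K$ and a window $h>0$, put $K_h\equiv h^{-p}K(\cdot/h)$ and

$$f_n(x|h)\equiv n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \Delta(h)\equiv\int\{f_n(x|h)-f(x)\}^2dx,\qquad M(h)\equiv E\Delta(h).$$

Write $h_0$ and $\hat h_0$ for the minimisers of $M$ and $\Delta$. We judge a window by its *regret*,

$$R(h)\equiv\Delta(h)-\inf_{h'>0}\Delta(h').$$

A *selector* is any measurable rule for computing a window from the sample.

Hall and Marron [7] compared $h_0$, which requires knowledge of $f$, with the least-squares cross-validation selector $\hat h_c$ of Rudemo [16] and Bowman [2]. They took $f$ to be twice differentiable and $K''$ to be Hölder continuous. They proved that $nR(h_0)$ and $nR(\hat h_c)$ converge in law to multiples of $\chi_1^2$, the multiples being proportional to constants $\sigma_0^2$ and $\sigma_c^2$. Each window beats the other with positive limiting probability. In that setting, therefore, knowing $h_0$ is worth at most a constant factor in the regret. We ask how far this conclusion extends when any selector is allowed.

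The two constants respond differently to roughness of the kernel. With $L(z)\equiv-p^{-1}z\cdot\nabla K(z)$, the constant $\sigma_c^2$ contains $\int L^2$, whereas $\sigma_0^2$ contains only $\int\{K*(K-L)\}^2$. For Rosenblatt's [15] rectangular kernel, $L$ is a pair of point masses, so $\sigma_0$ is finite and $\sigma_c$ is not. One might suspect that this is a defect of cross-validation which a better selector would remove.

We show that no selector removes it. Let $K$ be even, compactly supported, square integrable and of second order, with $\sigma_0<\infty=\sigma_c$, and let $f$ range over the class used in [7]. Then $R(h_0)=O_p(n^{-1})$, but the best order available to a selector is $r_n/n$. Here $r_n\to\infty$, and $r_n$ is given explicitly by the Fourier transform of $K$. Some values follow.

| Kernel | Best order of regret for a selector |
|---|---|
| proportional to $(1-z^2)_+^{1/2}$, $p=1$ | $n^{-1}\log n$ |
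| rectangular, $p=1$ | $n^{-44/45}$ |
| uniform on a ball in $\mathbb R^p$ | $n^{-1+p/\{(p+4)(p+8)\}}$ |
| uniform on a cube in $\mathbb R^p$ | $n^{-1+p/\{9(p+4)\}}$ |

Among uniform kernels on symmetric convex bodies, the ball gives the best order and the cube the worst. For each selector and each kernel in the table, there is also a fixed density at which the probability of matching $h_0$ tends to zero along a subsequence. The cause is that, for a rough kernel, ripples in $f$ of wavelength much less than $h_0$ can displace the best window while remaining undetectable.

The closest earlier results are the lower bounds of Hall and Marron [8, 9]. These show, for smooth kernels and $p=1$, that the relative error $n^{-1/10}$ of cross-validation in estimating $\hat h_0$ cannot be improved. Hall and Johnstone [6] found the best constant for smoother densities, and Fan and Marron [5] found the best constant for estimating $h_0$. None of these bounds separates selectors from $h_0$ in order of regret. Van Es [19] extended [7] to densities with jumps or kinks. Maillard [12] studied non-differentiable validation criteria for trigonometric series estimators. First-order optimality of cross-validation is treated by Stone [18] and by Nolan and Pollard [13].

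Several of our tools are borrowed. Modifying cross-validation at high frequencies goes back to Chiu [3] and to Hall, Marron and Park [10]. Our weights have the form that Donoho and Nussbaum [4] found for quadratic functionals. The lower bound uses mixtures of local perturbations and a second moment calculation, as in Bickel and Ritov [1] and Ingster and Suslina [11]. Here each local perturbation is a single wave whose frequency is drawn from a law adapted to $K$. This keeps second derivatives bounded, and makes the upper and lower bounds agree however irregular the Fourier transform of $K$ may be.

## 2. Results

Write $\varphi_g(u)\equiv\int e^{iu\cdot z}g(z)\,dz$, and similarly for measures and distributions. Put $\kappa\equiv\varphi_K$ and $\psi(u)\equiv u\cdot\nabla\kappa(u)$. We assume:

(2.1) $K$ is even, square integrable and compactly supported, $\int K=1$, and the quadratic form $k(u)\equiv\frac12\int(u\cdot z)^2K(z)\,dz$ is not identically zero.

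(2.2) $\int\kappa^2\psi^2<\infty$.

Since $\psi$ is the Fourier transform of the distribution $p(L-K)$, condition (2.2) says that $\sigma_0$ is finite. Likewise, $\sigma_c$ is finite exactly when $\int\psi^2<\infty$. Under (2.1), condition (2.2) holds whenever $K$ is of bounded variation, for then $\psi$ is bounded.

For real $s\ge2$, let $\mathscr D_s$ be the set of densities with uniformly continuous second derivatives for which the norm

$$\|f\|\equiv\sum_{|\alpha|\le2}\Big(\sup|\partial^\alpha f|+\int|\partial^\alpha f|\Big)+\Big(\int|u|^{2s}|\varphi_f(u)|^2du\Big)^{1/2}$$

is finite. This is a complete metric space. When $s=2$ the last term is redundant, and for $p=1$ the class $\mathscr D_2$ is precisely the one assumed in [7].

Fix $f_0\in\mathscr D_s$, and let $\mathscr F\equiv\mathscr F(f_0,\eta)$ be the closed ball in $\mathscr D_s$ with centre $f_0$ and radius $\eta$. In the proofs, all $O_p$ terms are uniform over $\mathscr F$. Positive constants $c$ and $C$ do not depend on $n$ or on $f\in\mathscr F$, and $\asymp$ denotes equality up to such constants.

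Define $b\equiv n^{-1/(p+4)}$, $\Lambda\equiv b^{4s-8-p}=n^{(p+8-4s)/(p+4)}$, and

$$W(\lambda)\equiv\int\big(|\psi(u)|-\lambda|u|^{2s}\big)_+^2du,\qquad r_n\equiv1+\inf_{\lambda>0}\{\Lambda\lambda^2+W(\lambda)\},\qquad \varepsilon\equiv\varepsilon_n\equiv(r_nb^p)^{1/2}.\tag{2.3}$$

Thus $b^4\varepsilon^2=r_n/n$. Because $|\psi(u)|\le C|u|$, we have $W(\lambda)\le C\lambda^{-(p+2)/3}$ for $\lambda\le1$. Taking $\lambda=b^{1/2}$ shows that $\varepsilon\le Cb^{1/4}$.

The sequence $r_n$ is bounded if $\int\psi^2<\infty$ (let $\lambda\to0$), and also if $s\ge2+p/4$ (take $\lambda=1$). The remaining case is

$$\int\psi^2=\infty\qquad\text{and}\qquad 2\le s<2+p/4.\tag{2.4}$$

Here $\Lambda\to\infty$ and $W(0+)=\infty$, so $r_n\to\infty$.

We derive each theorem before stating it, deferring the supporting estimates to Sect. 3. The first step is to describe the shape of $\Delta$. Put $h=be^t$ and

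$$\Gamma(t)\equiv e^{-pt}+e^{4t},\qquad m_f(t)\equiv b^{-4}M(h),\qquad d(t)\equiv b^{-4}\{\Delta(h)-M(h)\}.$$

Take $\eta$ and $h_*$ as in Lemma 3.1, and let $n$ be large. Then $h_0=be^{t_f}$ with $t_f$ bounded, and $m_f''\asymp\Gamma$ for $h\le h_*$. Set $y(t)\equiv\int_{t_f}^t\Gamma^{1/2}$. Integration gives, for $h\le h_*$,

$$m_f(t)-m_f(t_f)\asymp y(t)^2\asymp\Gamma(t)\min\{1,(t-t_f)^2\}.$$

By Lemma 3.2, the increments of $d$ have standard deviation at most $Cb^{p/2}$ times those of $y$. Lemma 3.3 therefore provides a variable $0\le\zeta=O_p(b^p)$ such that

$$cy(t)^2-\zeta\le b^{-4}\{\Delta(h)-\Delta(h_0)\}\le Cy(t)^2+\zeta\qquad\text{for all }h\le h_*.\tag{2.5}$$

Now $\Delta(h_0)=O_p(b^4)$, while Lemma 3.1 bounds $\Delta$ away from zero on $[h_*,\infty)$. Hence, with probability tending to one uniformly on $\mathscr F$, the infimum of $\Delta$ is attained and

$$b^{-4}\{\Delta(h)-\Delta(h_0)\}\ge c\min\{1,(t-t_f)^2\}-\zeta\qquad\text{for all }h>0.\tag{2.6}$$

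Since $b^{4+p}=n^{-1}$, it follows that

$$R(h_0)=O_p(n^{-1}),\qquad\log(\hat h_0/h_0)=O_p(b^{p/2}).\tag{2.7}$$

Next we construct a selector. Choose $\lambda>0$ with $\Lambda\lambda^2+W(\lambda)\le r_n$, and put

$$w(u)\equiv\operatorname{sgn}\{\psi(u)\}\big(|\psi(u)|-\lambda|u|^{2s}\big)_+,\qquad\tilde\kappa(u)\equiv-\int_1^\infty w(xu)\,\frac{dx}x.$$

The function $w$ has compact support and $|w(u)|\le C|u|^2$. So $\tilde\kappa$ is bounded, even and compactly supported. Let $\tilde K$ be its inverse Fourier transform. For $n\ge3$, let $\tilde h=be^{\tilde t}$ be the smallest minimiser over $[b/\log n,\ b\log n]$ of

$$\widetilde{CV}(h)\equiv\int f_n(x|h)^2dx-\frac2{n(n-1)}\sum_{i\ne j}\tilde K_h(X_i-X_j).$$

This is the cross-validatory criterion with $\tilde K$ in place of $K$ in its second term. It uses $K$ and $s$, but not $f_0$ or $\eta$.

Put $\xi(t)\equiv b^{-4}\{\widetilde{CV}(h)-\Delta(h)\}$. Apply Lemma 3.2, treating $|t-t_f|\le1$ and $|t-t_f|>1$ separately, to obtain

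$$|E\xi(t)-E\xi(t_f)|\le C\varepsilon|y(t)|+C\varepsilon(\log n)^{2s}y(t)^2\qquad(|t|\le\log\log n).$$

Note that $\varepsilon(\log n)^{2s}\to0$. Lemmas 3.2 and 3.3 also control $\xi-E\xi$. Consequently, for each fixed $a>0$,

$$\sup_{|t|\le\log\log n}\{|\xi(t)-\xi(t_f)|-ay(t)^2\}\le O_p(\varepsilon^2).$$

For large $n$ we have $\widetilde{CV}(\tilde h)\le\widetilde{CV}(h_0)$, and therefore $b^{-4}\{\Delta(\tilde h)-\Delta(h_0)\}\le|\xi(\tilde t)-\xi(t_f)|$. Taking $a$ small, the left side of (2.5) gives $y(\tilde t)^2=O_p(\varepsilon^2)$. The right side of (2.5), with (2.7), now yields our upper bound.

**Theorem 2.1.** *Assume* (2.1) *and* (2.2), *and let $s\ge2$. For each $f_0\in\mathscr D_s$ there is an $\eta>0$ such that, uniformly on $\mathscr F(f_0,\eta)$,*

$$R(h_0)=O_p(n^{-1}),\qquad R(\tilde h)=O_p(r_n/n),\qquad\log(\tilde h/\hat h_0)=O_p(\varepsilon_n).$$

Now assume (2.4), so that $b^{p/2}=o(\varepsilon)$. Let $\hat h=be^{\hat t}$ be any selector, and write $t_1\equiv t_{f_0}$. For a lower bound we may take $\eta$ as small as we please.

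Lemma 3.5 supplies constants $\theta_0>0$ and $C_0>1$ with the following property. For each fixed $\theta\in(0,\theta_0]$ and all large $n$ there is a prior $\Pi_\theta$ on $\mathscr F$, with marginal sample law $P_\theta$, such that

$$P_\theta(E)^2\le2P_{f_0}(E)\ \text{ for all events }E,\qquad \Pi_\theta\{C_0^{-1}\theta\varepsilon\le|t_f-t_1|\le C_0\theta\varepsilon\}\to1.\tag{2.8}$$

Fix $J\ge1$ and put $\theta_j\equiv\theta_0(2C_0)^{-2j}$. The events

$$E_j\equiv\{(2C_0)^{-1}\theta_j\varepsilon<|\hat t-t_1|<2C_0\theta_j\varepsilon\},\qquad1\le j\le J,$$

are disjoint. So $P_{f_0}(E_j)\le1/J$ for some $j$, and then $P_{\theta_j}(E_j)\le(2/J)^{1/2}$.

Draw $f$ from $\Pi_{\theta_j}$ and the sample from $f$. By (2.8), with probability at least $1-(2/J)^{1/2}-o(1)$ we have

$$|\hat t-t_f|\ge(2C_0)^{-1}\theta_J\varepsilon.$$

The $o(1)$ term does not depend on the selector. Combine this with (2.6) and (2.7), using $R(\hat h)\ge\Delta(\hat h)-\Delta(h_0)$ and $\zeta=o_p(\varepsilon^2)$. As $J$ is arbitrary, we have shown that the orders in Theorem 2.1 are best possible.

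**Theorem 2.2.** *Assume* (2.1), (2.2) *and* (2.4). *For every $f_0\in\mathscr D_s$ and $\eta,\delta>0$ there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{f\in\mathscr F(f_0,\eta)}P_f\big\{R(\hat h)>c\,r_n/n\ \text{ and }\ |\log(\hat h/\hat h_0)|>c\,\varepsilon_n\big\}\ge1-\delta,$$

*where the infimum is over all selectors.*

The unfavourable density in Theorem 2.2 may change with $n$, whereas the results of [7] concern a fixed density. A category argument closes this gap. Fix a selector for each $n$, and a positive sequence $a_n=o(r_n/n)$. Let

$$\mathscr G_l\equiv\bigcup_{n\ge l}\big\{f\in\mathscr D_s:P_f\{R(\hat h)>a_n\}>1-l^{-1}\big\}.$$

By Theorem 2.2, $\mathscr G_l$ meets every ball. To see that it is open, note that for a fixed sample $R(\hat h)=\sup_h\{\Delta(\hat h)-\Delta(h)\}$ is a supremum of continuous functions of $f$. Also, the law of the sample is continuous in $f$ in total variation. Fatou's lemma then shows that $P_f\{R(\hat h)>a_n\}$ is lower semicontinuous in $f$.

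By Baire's theorem, $\bigcap_l\mathscr G_l$ is a dense $G_\delta$ set. Intersect it with the corresponding set for the sequence $r_n^{1/2}/n$, and recall that $R(h_0)=O_p(n^{-1})$ at every $f$. This proves part (ii) below. Part (i) follows from part (ii) and Theorem 2.1.

**Theorem 2.3.** *Assume* (2.1) *and* (2.2), *and let $s\ge2$.*

(i) *There is a selector with $R(\hat h)=O_p(n^{-1})$ at every $f\in\mathscr D_s$ if and only if $\int\psi^2<\infty$ or $s\ge2+p/4$.*

(ii) *Under* (2.4), *given any sequence of selectors and any positive $a_n=o(r_n/n)$, all densities $f$ in a dense $G_\delta$ subset of $\mathscr D_s$ satisfy*

$$\limsup_{n\to\infty}P_f\{R(\hat h)>a_n\}=1,\qquad\liminf_{n\to\infty}P_f\{\Delta(\hat h)\le\Delta(h_0)\}=0.$$

It remains to evaluate $r_n$. Let $s<2+p/4$ and $\gamma>0$. Since $W$ is decreasing, we may compare any $\lambda$ in (2.3) with $\Lambda^{-1/(2+\gamma)}$. This shows that an upper or lower bound of order $\lambda^{-\gamma}$ for $W$, as $\lambda\to0$, gives a bound of the same kind and of order $\Lambda^{\gamma/(2+\gamma)}$ for $r_n$. In the same way, $W(\lambda)=o(\lambda^{-\gamma})$ gives $r_n=o(\Lambda^{\gamma/(2+\gamma)})$, and $W(\lambda)\asymp\log(1/\lambda)$ gives $r_n\asymp\log n$. Lemma 3.6 thus has the following consequence.

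**Theorem 2.4.** *Let $2\le s<2+p/4$. Each kernel below satisfies* (2.1) *and* (2.2).

(i) *Let $K$ be proportional to $(1-|z|^2)^\beta$ on the unit ball and zero outside. Then $r_n\asymp\Lambda^{(1-2\beta)/(4s+p)}$ for $0\le\beta<\frac12$, $r_n\asymp\log n$ for $\beta=\frac12$, and $r_n\asymp1$ for $\beta>\frac12$.*

(ii) *Let $p=1$, and let $K$ satisfy* (2.1), *be of bounded variation and have a jump. Then $r_n\asymp\Lambda^{1/(4s+1)}$.*

(iii) *Let $p\ge2$, and let $K$ be the uniform density on a convex body $\Omega=-\Omega$. Then*

$$c\Lambda^{1/(4s+p)}\le r_n\le C\Lambda^{1/(4s+1)}.$$

*The lower bound is the exact order if $\partial\Omega$ is $C^\infty$ with positive Gaussian curvature. The upper bound is the exact order if and only if $\Omega$ has a facet, that is, a face of dimension $p-1$.*

(iv) *In* (iii), *let $p=2$ and $\Omega=\{z_1^q+z_2^q\le1\}$, with $q\ge4$ an even integer. Then $r_n\asymp\Lambda^{1/(4s+2)}$ if $q<4s+3$, and $r_n\asymp\Lambda^{(q-1)/(4sq+q+1)}$ if $q>4s+3$.*

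### Remarks

*2.1. The Rectangular Kernel.* For $s=2$ we have $\Lambda=n^{p/(p+4)}$, which gives the table in Sect. 1. With the rectangular kernel and $p=1$, the best relative accuracy with which a selector can estimate $\hat h_0$ is $n^{-4/45}$. By (2.7), the non-random window $h_0$ has relative error $O_p(n^{-1/10})$.

*2.2. Shape of the Support.* All the kernels in Theorem 2.4(iii) give minimum mean integrated square error of order $n^{-4/(p+4)}$. The shape of $\Omega$ affects only the constant there, but it affects the exponent of the regret. In part (iv) with $s=2$, the best regret has the same order $n^{-29/30}$ as for the disc when $q\le10$. For $q\ge12$ its order is $n^{-1+(q-1)/(27q+3)}$, and the exponent approaches that for the square as $q\to\infty$.

*2.3. Smoother Densities.* By Theorem 2.3(i), exactly $p/4$ further derivatives of $f$, in the $L^2$ sense, compensate for an infinite $\sigma_c$. This number is the same for all kernels considered. For $p=1$, the value $s=9/4$ is familiar as the threshold for root-$n$ estimation of $\int(f')^2$; see [1], and [6] for the connection with $\hat h_0$.

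*2.4. Scope.* Our results concern orders in probability, and do not identify constants. Uniformity in Theorem 2.1 is asserted only on sufficiently small balls. When $r_n$ is bounded we prove only the upper bound; for lower bounds with smooth kernels, see [6, 8, 9]. Theorems 2.2 and 2.3 apply to $\hat h_c$ as to any other selector, but we do not claim that $\hat h_c$ attains the order $r_n/n$.

## 3. Lemmas

Conditions (2.1) and (2.2) are in force in Lemmas 3.1–3.5. Since $K$ is even and compactly supported,

$$|\kappa|\le C,\qquad|1-\kappa(u)|+|u\cdot\nabla\psi(u)|\le C|u|^2,\qquad|\psi(u)|\le C\min(|u|,|u|^2).\tag{3.1}$$

Define $B_0\equiv(1-\kappa)^2$, $B_1\equiv u\cdot\nabla B_0=-2(1-\kappa)\psi$ and $B_2\equiv u\cdot\nabla B_1$. Then $|B_j(u)|\le C|u|^4$, and $h^{-4}B_j(hu)\to4^jk(u)^2$ as $h\to0$.

**Lemma 3.1.** *There are $\eta,h_*>0$ such that the following hold for all large $n$ and all $f\in\mathscr F(f_0,\eta)$. For $be^t\le h_*$ we have $m_f(t)\asymp m_f''(t)\asymp\Gamma(t)$. The function $M$ has a unique minimiser $be^{t_f}$, and $|t_f|\le C$. Moreover, $P_f\{\inf_{h\ge h_*}\Delta(h)\ge c\}\to1$ uniformly on $\mathscr F$.*

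*Proof.* By Plancherel's identity,

$$M(h)=(nh^p)^{-1}\int K^2+(2\pi)^{-p}\int\{B_0(hu)-n^{-1}\kappa(hu)^2\}|\varphi_f(u)|^2du.$$

Differentiate under the integral sign, using (3.1). For $h\le1$ and $j=0,1,2$ we obtain

$$m_f^{(j)}(t)=(-p)^je^{-pt}\int K^2+b^{-4}(2\pi)^{-p}\int B_j(hu)|\varphi_f(u)|^2du+O(b^p).\tag{3.2}$$

Write the middle term as $e^{4t}I_j(h,f)$. By dominated convergence,

$$I_j(h,f_0)\to4^j(2\pi)^{-p}\int k^2|\varphi_{f_0}|^2>0\qquad\text{as }h\to0.$$

Also $|I_j(h,f)-I_j(h,f_0)|\le C\eta$ for $\eta\le1$. Since $\Gamma\ge1$, the first assertion follows for small $\eta$ and $h_*$. Hence $m_f$ is strictly convex on the range $h\le h_*$, and its minimiser there satisfies $\Gamma(t_f)\le Cm_f(0)\le C$.

Now consider $h\ge h_*$. The norm $\|K_h*f_0-f_0\|_2$ is continuous in $h$ and tends to $\|f_0\|_2$ as $h\to\infty$. It never vanishes, because the analytic function $1-\kappa$ is non-zero almost everywhere. After reducing $\eta$ we therefore have $\|K_h*f-f\|_2\ge c$ for all $h\ge h_*$ and $f\in\mathscr F$. In particular, $be^{t_f}$ is the global minimiser of $M$.

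Finally, $E\|f_n(\cdot|h)-K_h*f\|_2^2\le n^{-1}\|K_h\|_2^2$. The set $\{K_h:h\ge h_*\}$ is totally bounded in $L^2$, and convolution with a probability measure is a contraction of $L^2$. Using a finite net, we see that $\sup_{h\ge h_*}\|f_n(\cdot|h)-K_h*f\|_2\to0$ in probability, uniformly in $f$. This proves the last assertion. ∎

**Lemma 3.2.** *For $t<t'$ and $f\in\mathscr F$,*

$$\operatorname{sd}\{d(t')-d(t)\}\le Cb^{p/2}\int_t^{t'}\Gamma^{1/2},\qquad\operatorname{sd}\{\xi(t')-\xi(t)\}\le C\varepsilon\int_t^{t'}\Gamma^{1/2},$$

$$|E\xi(t')-E\xi(t)|\le C\varepsilon\int_t^{t'}e^{2sv}dv.$$

*Proof.* For an even function $A\in L^2$ with transform $a$, put

$$Q(a)\equiv\frac1{n(n-1)}\sum_{i\ne j}A(X_i-X_j),\qquad S(a)\equiv\frac1n\sum_i(A*f)(X_i).$$

Both have mean $(2\pi)^{-p}\int a|\varphi_f|^2$. As $f$ is bounded, the variance formula for $U$-statistics gives

$$\operatorname{var}Q(a)\le Cn^{-1}\int a^2|\varphi_f|^2+Cn^{-2}\int a^2,\qquad\operatorname{var}S(a)\le Cn^{-1}\int a^2|\varphi_f|^2.\tag{3.3}$$

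In this notation,

$$\Delta(h)=(nh^p)^{-1}\int K^2+(1-n^{-1})Q\{\kappa^2(h\,\cdot)\}-2S\{\kappa(h\,\cdot)\}+\int f^2,$$

$$b^4\xi(t)=2S\{\kappa(h\,\cdot)\}-2Q\{\tilde\kappa(h\,\cdot)\}-\int f^2.$$

The $t$-derivatives of $\kappa^2(hu)$, $\kappa(hu)$ and $\tilde\kappa(hu)$ are $2(\kappa\psi)(hu)$, $\psi(hu)$ and $w(hu)$. Each is at most $Ch^2|u|^2$ in absolute value. The first has squared $L^2$ norm $Ch^{-p}$, by (2.2), and the third has squared $L^2$ norm at most $r_nh^{-p}$.

The square roots of the bounds in (3.3) are seminorms in $a$. We may therefore integrate them over $[t,t']$, by Minkowski's inequality. Since

$$n^{-1}h^4+n^{-2}h^{-p}=b^{8+p}\Gamma(t),$$

the two bounds on standard deviations follow.

Lastly, $|\psi(u)-w(u)|\le\lambda|u|^{2s}$. So the derivative of $E\xi(t)$ is at most $C\lambda b^{2s-4}e^{2st}$ in absolute value, and $\lambda b^{2s-4}=(\Lambda\lambda^2b^p)^{1/2}\le\varepsilon$. ∎

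**Lemma 3.3.** *Let $Z$ be a continuous process on an interval containing $0$, with $Z(0)=0$ and $E\{Z(y)-Z(y')\}^2\le\sigma^2(y-y')^2$. Then for all $a,x>0$, and an absolute constant $C$,*

$$P\big[\sup_y\{|Z(y)|-ay^2\}>x\sigma^2/a\big]\le C/x.$$

*Proof.* Divide an interval of length $\ell$ into $2^j$ equal parts. The largest of the corresponding increments has root mean square at most $2^{-j/2}\sigma\ell$. Summing over $j$ gives $E\sup_{|y|\le\ell}Z(y)^2\le C\sigma^2\ell^2$.

Put $y_j\equiv2^jx^{1/2}\sigma/a$. The event in question implies that $\sup_{|y|\le y_j}|Z(y)|>ay_j^2/4$ for some $j\ge0$. By Markov's inequality, its probability is at most $\sum_jC\sigma^2/(ay_j)^2\le C/x$. ∎

Dilating $K$ only relabels the windows, and changes $r_n$ by a bounded factor. In the next two lemmas we may therefore suppose that $K$ vanishes outside the unit ball. Then $B_1$ is the Fourier transform of the distribution

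$$\nu\equiv-\nabla\cdot\{z(K*K-2K)\},$$

which is supported in $\{|z|\le2\}$.

Let $\chi$ be the convolution of the indicator of $[-\pi,\pi]^p$ with an even $C^\infty$ density supported in the unit ball. Then $\varphi_\chi(\omega)=0$ for $\omega\in\mathbb Z^p\setminus\{0\}$, and $\chi*\chi>0$ on $[-\pi,\pi]^p$. Define

$$\gamma_\omega\equiv(2\pi)^{-p}\int B_1(u)\varphi_\chi(u-\omega)^2du,\qquad\omega\in\mathbb Z^p.$$

By (3.1), $|\gamma_\omega|\le C(1+|\omega|)$. The following lemma chooses the law of the frequencies.

**Lemma 3.4.** *Assume* (2.4). *There is a $c>0$ such that, for all large $n$, one can find weights $a_\omega\ge0$ on finitely many $\omega\in\mathbb Z^p\setminus\{0\}$ with*

$$\sum a_\omega|\omega|^{2s}\le1,\qquad\Lambda\sum a_\omega^2\le1,\qquad\Big|\sum a_\omega\gamma_\omega\Big|=c\,(r_n/\Lambda)^{1/2}.\tag{3.4}$$

*Proof.* The number $\gamma_\omega$ is the Fourier transform at $\omega$ of the product $(\chi*\chi)\nu$. Take a $C^\infty$ function $\tau$, with compact support in $(-\pi,\pi)^p$, equal to $1/(\chi*\chi)$ near $\{|z|\le2\}$. Expand $\tau(z)e^{iu\cdot z}$ in a Fourier series on the cube, and apply the distribution $(\chi*\chi)\nu$. The result is

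$$B_1(u)=(2\pi)^{-p}\sum_\omega\gamma_\omega\varphi_\tau(u-\omega).\tag{3.5}$$

For $\lambda>0$ put $v_\omega\equiv(|\gamma_\omega|-\lambda|\omega|^{2s})_+$. Only finitely many $v_\omega$ are non-zero. Since $\kappa$ vanishes at infinity, $|\psi|\le|B_1|$ outside a fixed ball, whose radius we take to exceed 1. As $\varphi_\tau$ decreases rapidly, (3.5) shows that outside this ball

$$|\psi(u)|\le C_1\lambda|u|^{2s}+\sum_\omega v_\omega|\varphi_\tau(u-\omega)|,$$

with $C_1$ independent of $\lambda$. By the Cauchy–Schwarz inequality, the last sum has squared $L^2$ norm at most $C\sum v_\omega^2$. Using $C_1\lambda$ in (2.3), we get

$$r_n\le C+C_1^2\Lambda\lambda^2+C\sum_{\omega\ne0}v_\omega^2.$$

Now choose $\lambda=(2C_1)^{-1}(r_n/\Lambda)^{1/2}$. Since $r_n\to\infty$, it follows that $\sum_{\omega\ne0}v_\omega^2\ge cr_n$ for large $n$.

At least half of this sum comes from frequencies at which $\gamma_\omega$ has one particular sign. Discard all other frequencies, and put

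$$U\equiv\sum v_\omega^2,\qquad V\equiv\sum v_\omega|\omega|^{2s},\qquad a_\omega\equiv v_\omega/\max\{(\Lambda U)^{1/2},V\}.$$

The two inequalities in (3.4) hold, and

$$\Big|\sum a_\omega\gamma_\omega\Big|=\frac{U+\lambda V}{\max\{(\Lambda U)^{1/2},V\}}\ge\min\{(U/\Lambda)^{1/2},\lambda\}\ge c\,(r_n/\Lambda)^{1/2}.$$

Scale the weights down to obtain equality. ∎

**Lemma 3.5.** *Assume* (2.4), *and let $\eta$ be small enough for Lemma* 3.1. *There are $\theta_0>0$ and $C_0>1$ such that, for each fixed $\theta\in(0,\theta_0]$, priors $\Pi_\theta$ on $\mathscr F$ satisfying* (2.8) *exist for all large $n$.*

*Proof.* Define a random function $g$ as follows. With probability $a_\omega|\omega|^{2s}$ let

$$g(z)=|\omega|^{-s}\chi(z)\cos(\omega\cdot z+\Theta),$$

where $\Theta$ is uniform on $[0,2\pi)$. With the remaining probability let $g=0$. Then $\int g=0$, and $-g$ has the same law as $g$. The $C^2$ norm and the Sobolev $H^s$ norm of $g$ are bounded by a constant.

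Put $h_1\equiv be^{t_1}\asymp b$, and fix a ball on which $f_0$ is bounded away from zero. Choose points $x_1,\dots,x_N$, with $N\asymp b^{-p}$, such that the sets $x_i+h_1\operatorname{supp}\chi$ lie in this ball and are more than $2h_1$ apart. Let $g_1,\dots,g_N$ be independent copies of $g$, and let $\Pi_\theta$ be the law of

$$f=f_0+\theta^{1/2}h_1^s\sum_iG_i,\qquad G_i(x)\equiv g_i\{(x-x_i)/h_1\}.$$

For large $n$ this is a density. The derivatives of $f-f_0$ of order at most two are bounded by $C\theta^{1/2}$, and vanish outside the fixed ball.

The $H^s$ norm has an equivalent form involving only derivatives and their differences over distances at most 1. Its square is additive over functions whose supports are more than 2 apart. Hence $\sum_ig_i(\cdot-x_i/h_1)$ has squared $H^s$ norm at most $CN$. Rescaling gives

$$\int|u|^{2s}|\varphi_{f-f_0}|^2\le C\theta h_1^pN\le C\theta.$$

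Thus $f\in\mathscr F$ if $\theta_0$ is small.

To prove the first part of (2.8), let $g_i^*$ be further independent copies of $g$, and put

$$Y_i\equiv n\theta h_1^{2s+p}\int\frac{g_i(z)g_i^*(z)}{f_0(x_i+h_1z)}\,dz.$$

Because the perturbations integrate to zero and have disjoint supports,

$$E_{f_0}(dP_\theta/dP_{f_0})^2=E\Big(1+n^{-1}\sum_iY_i\Big)^n\le\prod_iEe^{Y_i}.$$

The inequality is valid because the bracket has the form $\int ff^*/f_0$, and so is non-negative. Now $nh_1^{2s+p}\asymp b^{2s-4}\le1$. So the $Y_i$ are bounded and symmetric, and $Ee^{Y_i}\le\exp(CEY_i^2)$.

Let $F_i$ be the Fourier transform of $\chi(z)^2/f_0(x_i+h_1z)$. The $2\pi$-periodisation of this function is bounded, so $\sum_\omega|F_i(\omega)|^2\le C$ by Parseval's identity. The product formula for cosines, followed by $2a_\omega a_{\omega'}\le a_\omega^2+a_{\omega'}^2$, gives

$$EY_i^2\le C\theta^2b^{4s-8}\sum_{\omega,\omega'}a_\omega a_{\omega'}\{|F_i(\omega-\omega')|^2+|F_i(\omega+\omega')|^2\}\le C\theta^2b^{4s-8}\sum a_\omega^2.$$

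Hence $\sum_iEY_i^2\le C\theta^2\Lambda\sum a_\omega^2\le C\theta^2$. For small $\theta_0$ the likelihood ratio has second moment at most 2. The first part of (2.8) follows by the Cauchy–Schwarz inequality.

For the second part, define $T(g)\equiv(2\pi)^{-p}\int B_1|\varphi_g|^2$, and let $H$ have Fourier transform $B_1(h_1u)\varphi_{f_0}(u)$. Apply (3.2) with $j=1$ to $f$ and to $f_0$, and subtract. Since $m_{f_0}'(t_1)=0$,

$$m_f'(t_1)=\theta b^{-4}h_1^{2s+p}\sum_iT(g_i)+2\theta^{1/2}b^{-4}h_1^s\sum_i\int HG_i+O(b^p).\tag{3.6}$$

There are no cross terms between different $G_i$, because $\nu$ is supported in $\{|z|\le2\}$.

Averaging over $\Theta$ and $\omega$ gives $ET(g)=\frac12\sum a_\omega\gamma_\omega$. By (3.4), the mean of the first term in (3.6) therefore has absolute value of exact order

$$\theta b^{2s-4}(r_n/\Lambda)^{1/2}=\theta\varepsilon,$$

with constants independent of $\theta$. Since $|T(g)|\le C$, the variance of that term is at most $Cb^{2p}N\le Cb^p$.

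The second term in (3.6) is a sum of independent centred variables. By (3.1) we have $|B_1(u)|\le C|u|^2$, so $\int H^2\le Cb^4$. Also $\int G_i^2\le Cb^p$. Applying the Cauchy–Schwarz inequality on each of the disjoint sets $x_i+h_1\operatorname{supp}\chi$, we bound the variance by $Cb^{2s-8}b^pb^4\le Cb^p$.

As $b^{p/2}=o(\varepsilon)$, we conclude that $|m_f'(t_1)|\asymp\theta\varepsilon$ with prior probability tending to one. Finally $|t_f-t_1|\asymp|m_f'(t_1)|$, by Lemma 3.1 and the mean value theorem. ∎

The last lemma uses three classical facts about Fourier transforms; for (b) and (c) see Stein [17], Chap. VIII.

(a) *Wiener's lemma.* For a finite signed measure $\mu$ on $\mathbb R$, $(2A)^{-1}\int_{-A}^A|\varphi_\mu|^2\to\sum_z\mu(\{z\})^2$ as $A\to\infty$.

(b) *Stationary phase.* A smooth measure on a compact $C^\infty$ hypersurface of non-vanishing Gaussian curvature has Fourier transform $O(|u|^{-(p-1)/2})$.

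(c) *Van der Corput's lemma.* Suppose $\Phi$ is real and smooth, with $|\Phi^{(j)}|\ge x>0$ on an interval, and with $\Phi'$ monotone if $j=1$. Then $|\int e^{i\Phi}a|\le C_jx^{-1/j}(\sup|a|+\int|a'|)$ on that interval.

**Lemma 3.6.** *The kernels in Theorem* 2.4 *satisfy* (2.1) *and* (2.2). *In the four cases of that theorem, as $\lambda\to0$:*

(i) *$W(\lambda)\asymp\int_1^A\rho^{-2\beta}d\rho$, where $A=\lambda^{-2/(4s+p-1+2\beta)}$.*

(ii) *$W(\lambda)\asymp\lambda^{-1/(2s)}$.*

(iii) *$c\lambda^{-2/(4s+p-1)}\le W(\lambda)\le C\lambda^{-1/(2s)}$. The lower bound is the exact order in the smooth, positively curved case. The upper bound is the exact order if there is a facet, and otherwise $W(\lambda)=o(\lambda^{-1/(2s)})$.*

(iv) *$W(\lambda)\asymp\lambda^{-2/(4s+1)}$ if $q<4s+3$, and $W(\lambda)\asymp\lambda^{-(q-1)/(2sq+1)}$ if $q>4s+3$.*

*Proof.* Condition (2.1) is clear. In each case $\psi$ will be seen to be bounded, which gives (2.2). For any measurable $E\subseteq\{|u|\le CA\}$, with volume $|E|$,

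$$\tfrac12\int_E\psi^2-C\lambda^2A^{4s}|E|\le W(\lambda)\le\int_{\{|\psi(u)|>\lambda|u|^{2s}\}}\psi^2.\tag{3.7}$$

(i) Put $\rho\equiv|u|$ and $\ell\equiv\beta+p/2$. Then $\kappa=C\rho^{-\ell}J_\ell(\rho)$ and $\psi=-C\rho^{1-\ell}J_{\ell+1}(\rho)$. The large-argument expansion of the Bessel function gives

$$\psi=C\rho^{1/2-\ell}\{\cos(\rho-\rho_0)+O(\rho^{-1})\}$$

for a constant $\rho_0$. Hence $\int_{|u|\le A}\psi^2\asymp\int_1^A\rho^{-2\beta}d\rho$ for large $A$. With $A$ as in the statement, the set on the right of (3.7) lies in $\{|u|\le CA\}$. On the left of (3.7), take $E=\{|u|\le cA\}$ with $c$ small, and replace $A$ by $cA$.

(ii) Here $\psi$ is the transform of the finite measure $-z\,dK(z)-K(z)\,dz$. This measure has an atom, since the one-sided limits of an even function agree at the origin and so the jump lies elsewhere. Thus $\psi$ is bounded, and $\int_{-A}^A\psi^2\asymp A$ by (a). Apply (3.7), with $A$ a small multiple of $\lambda^{-1/(2s)}$ for the lower bound.

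(iii) By the divergence theorem, $\psi=\varphi_\mu-p\kappa$. Here $\mu$ is the measure on $\partial\Omega$ with density $z\cdot\mathbf n(z)/|\Omega|$ relative to surface area, $\mathbf n$ being the outer normal. This density is bounded above and away from zero. Replacing $\psi$ by $\varphi_\mu$ changes $W^{1/2}$ by at most $p\|\kappa\|_2$, so we make that replacement, in (3.7) as well.

By convexity, a ball of radius $x$ has $\mu$-measure at most $Cx^{p-1}$. Inserting the weight $\exp(-|u|^2/A^2)$, we find

$$\int_{|u|\le A}|\varphi_\mu|^2\le CA^p\iint e^{-A^2|z-z'|^2/4}\mu(dz)\mu(dz')\le CA.\tag{3.8}$$

Since $\varphi_\mu$ is bounded, (3.7) and (3.8) give $W(\lambda)\le C\lambda^{-1/(2s)}$. In the positively curved case, (b) improves this to $C\lambda^{-2/(4s+p-1)}$.

For lower bounds, let $E=\prod_j[-A_j,A_j]$ in any orthonormal coordinates. The weight $\prod_j(1-|u_j|/A_j)_+$ has a non-negative transform, which is at least $c|E|$ when all $|z_j|\le1/A_j$. Therefore

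$$\int_E|\varphi_\mu|^2\ge c|E|\,(\mu\times\mu)\{|z_j-z_j'|\le1/A_j\text{ for all }j\}.\tag{3.9}$$

First take every $A_j=A$. The boundary meets $O(A^{p-1})$ cubes of a grid of mesh $1/A$. By the Cauchy–Schwarz inequality, the right side of (3.9) is then at least $cA$. So $W(\lambda)\ge cA-C\lambda^2A^{4s+p}$, and optimising over $A$ gives the general lower bound.

If there is a facet, let it be normal to the first axis, and take $A_1=A$ and the other $A_j=1$. Then $W(\lambda)\ge cA-C\lambda^2A^{4s+1}$, whence $W(\lambda)\ge c\lambda^{-1/(2s)}$.

Suppose there is no facet. By (3.7) and (3.8), it suffices to show that $\varphi_\mu$ vanishes at infinity. Let $|u_l|\to\infty$ with $u_l/|u_l|\to\mathbf e$. Represent a piece of $\partial\Omega$ as the graph of a Lipschitz function $G$. Let $F$ be any weak-star limit point in $L^\infty$ of the functions $\exp\{iu_l\cdot(x,G(x))\}$.

Translating $x$ by $v/|u_l|$ does not alter the limit. As $G$ is differentiable almost everywhere, it follows that for all rational $v\in\mathbb R^{p-1}$,

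$$F(x)=F(x)\exp\{i\mathbf e\cdot(v,\,v\cdot\nabla G(x))\}\quad\text{almost everywhere}.$$

So $F=0$ almost everywhere off the set where the normal is $\pm\mathbf e$. That set is null, since there is no facet. Finitely many such graphs cover $\partial\Omega$, and hence $\varphi_\mu(u_l)\to0$.

(iv) An arc about $(1,0)$ of length $cA^{-1/q}$ lies in a rectangle with sides $A^{-1}$ and $A^{-1/q}$. Taking $A_1=A$ and $A_2=A^{1/q}$ in (3.9), we get

$$W(\lambda)\ge cA^{1-1/q}-C\lambda^2A^{4s+1+1/q}.$$

With $A$ a small multiple of $\lambda^{-q/(2sq+1)}$, this is the lower bound for $q>4s+3$. The lower bound for $q<4s+3$ is contained in (iii).

For the upper bounds let $\rho=|u|\ge1$, and let $\vartheta$ be the angle between $u$ and the nearest axis. We use an estimate of the type due to Randol [14]:

$$|\varphi_\mu(u)|\le C\min\big\{\rho^{-1/q},\ (\rho\,\vartheta^{(q-2)/(q-1)})^{-1/2}\big\}.\tag{3.10}$$

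To check it, take a smooth partition of unity on the curve. Pieces away from the axes have non-zero curvature, and contribute $O(\rho^{-1/2})$. Near $(0,1)$ the curve is a graph $z_2=G(z_1)$ with $|G'(x)|\asymp|x|^{q-1}$, $|G''(x)|\asymp|x|^{q-2}$ and $G^{(q)}\ne0$. The other three axis points are symmetric to this one.

Apply (c) to the phase $u_1x+u_2G(x)$. If $|u_1|\ge|u_2|$, the case $j=1$ gives $O(\rho^{-1})$. Otherwise the case $j=q$ gives $O(\rho^{-1/q})$. Using instead $j=1$ on $|x|\le c\vartheta^{1/(q-1)}$, and $j=2$ elsewhere, gives

$$C(\rho\vartheta)^{-1}+C(\rho\,\vartheta^{(q-2)/(q-1)})^{-1/2}.$$

This last bound is needed only when $\rho\vartheta^{q/(q-1)}\ge1$, and then its second term dominates. Thus (3.10) holds.

Insert (3.10) into the right side of (3.7), and integrate first over $\vartheta$. With $A=C\lambda^{-q/(2sq+1)}$,

$$W(\lambda)\le C+C\int_1^A\min\big\{1,(\lambda^2\rho^{4s+1})^{-1/(q-2)}\big\}\,d\rho.$$

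This is $O(\lambda^{-2/(4s+1)})$ if $q<4s+3$, and $O(A^{1-1/q})$ if $q>4s+3$, as required. ∎
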